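\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning in Online POMDPs:\\ Is there a Price for Hiding the State?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a communicating MDP with adversarial losses, the optimal regret grows like $\sqrt T$ with full information and like $T^{2/3}$ with bandit feedback. The algorithms behind these rates catch up with a new policy by checking that they have arrived in the right state. What happens when the state cannot be seen? We show that the rates do not change. Consider any known finite communicating POMDP, with adversarial losses on observation-action pairs, and any class of $N$ history-dependent policies. With full information we prove regret $O(\sqrt{DT\log N})$, where $D$ is an analogue of the diameter. This is optimal in $D$, $T$ and $N$ up to a constant. We need no mixing, no resets and no condition on the observations. The bound holds even though imitating a policy for $n$ rounds can now cost $\Omega(\sqrt n)$. With bandit feedback we obtain regret $\tilde O(T^{2/3})$, which is optimal in $T$ up to logarithms, by exploring on a random Cantor set of times. Finally, when the dynamics are unknown and aperiodic, we obtain regret $\tilde O(T^{3/4})$ against memoryless policies.
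\end{abstract}

\section{Introduction}

We study an \emph{agent} that controls a finite system for $T$ rounds along a single trajectory. An oblivious \emph{adversary} chooses a loss function for each round. The agent wants its total loss to be close to the loss that the best policy in a given class would have suffered, had that policy been followed from the first round. The state of the system is hidden, and the agent receives only a random observation of it. In other words, the system is a partially observable Markov decision process (POMDP).

The fully observed problem was introduced by \citet{EKM09}, who assumed that every policy mixes. A change of policy is then cheap, because the new policy soon forgets where it began. \citet{CT21} asked whether it is enough that the agent can steer from any state to any other. For such \emph{communicating} MDPs, given one state where the agent can wait, they obtained $O(\sqrt T)$ regret with full information. Their main tool is a routine for \emph{catching a policy}. It samples the state where the new policy would be, steers toward it, checks whether it has arrived, and tries again if necessary. Each change of policy then has a bounded expected cost, and the problem reduces to learning with switching costs.

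When the state is hidden, the agent cannot check whether it has arrived. Two states may behave so similarly that telling them apart takes $n$ rounds, during which their losses drift $\sqrt n$ apart. We show that imitating a policy for $n$ rounds can indeed cost $\Omega(\sqrt n)$, even with two states. A learner that switches $K$ times may therefore pay $\sqrt{KT}$. The standard algorithms for switching costs add regret $T/K$ with full information and $T/\sqrt K$ with bandit feedback. Balancing gives $T^{2/3}$ and $T^{3/4}$, which suggests that hiding the state has a price. We prove that both of these rates can be brought down to those of the fully observed problem (Table~\ref{tab:rates}).

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
 & No state & Communicating, observed & Communicating, hidden\\ \hline
Full information & $\sqrt T$ & $\sqrt T$ & $\sqrt T$ \ (Theorem~\ref{thm:full})\\
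Bandit feedback & $\sqrt T$ & $T^{2/3}$ & $T^{2/3}$ \ (Theorem~\ref{thm:bandit})
\end{tabular}
\caption{Growth of the optimal regret with known dynamics, up to logarithms. The last column is new.}
\label{tab:rates}
\end{table}

\subsection{Our Contributions}
Our bounds depend on a \emph{homing time} $D=(H+2)/p$. Here $H$ steps suffice to land in any desired state with probability $p$. The agent does not need to know whether it has succeeded. Every finite communicating POMDP has a finite homing time, whatever its observations are.

\begin{enumerate}
\item With full information, the minimax regret against $N$ arbitrary policies is $\Theta(\sqrt{DT\log N})$ (Theorems~\ref{thm:full} and~\ref{thm:lower}). The upper bound also holds in first-order form. It depends on the numbers of states, observations and actions only through $D$.
\item With bandit feedback, the minimax regret is $\tilde\Theta(T^{2/3})$ (Theorem~\ref{thm:bandit}). On the way we show that any policy can be imitated for $n$ rounds at cost $\sqrt{2Dn}$, and that the order $\sqrt n$ is optimal.
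\item With bandit feedback and unknown aperiodic dynamics, regret $\tilde O(T^{3/4})$ is achievable against any finite class of memoryless policies (Theorem~\ref{thm:unknown}). We do not know whether this exponent is optimal.
\end{enumerate}

To our knowledge, no sublinear regret bound was previously known for adversarial losses in general communicating POMDPs. Our results are statistical. The algorithms solve finite zero-sum games, and we do not claim that they run in polynomial time.

\section{Related Work}

\citet{EKM09} and \citet{NGSA14} studied fully observed online MDPs under mixing assumptions. \citet{DH13} obtained $T^{2/3}$ bandit regret for deterministic communicating MDPs, and \citet{DDKP14} proved that this exponent is optimal. For stochastic transitions with diameter $D_0$ and a waiting state, \citet{CT21} proved $O(D_0^2\sqrt{T\log N})$ with full information. \citet{DLC22} obtained $\tilde O(T^{2/3})$ under the same assumptions with bandit feedback. Both of these algorithms are inefficient. In the setting of Chandrasekaran and Tewari, our bound is $O(D_0\sqrt{T\log N})$.

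Most work on POMDPs without resets concerns a fixed reward function. \citet{EKM05} used homing strategies to obtain asymptotic guarantees, and we borrow their term. Regret bounds are known under mixing and identifiability conditions \citep{ALA16,XCGZ21,RMR25}. \citet{Arora26} studies policy regret against an adaptive opponent in partially observable games with structured dynamics.

Two papers face difficulties close to ours. In the hidden bandit problem of \citet{FKT14}, a restart reaches the reference arm with probability $p$, and the player cannot tell whether it did. The reference rewards there are hidden as well, and the optimal regret is $T/\mathrm{polylog}(T)$. \citet{ELNS20} study observed deterministic systems in which a policy can be chased at a cost such as $\sqrt T$. They treat this as a fixed switching cost, which is the step that we avoid.

We use several known tools. The passage to a known distribution over losses is the minimax duality of \citet{AABR09}. Lemma~\ref{lem:records} is a relative of Riesz's rising sun lemma, and the epochs in Section~\ref{sec:together} follow the John--Nirenberg argument. Abandoning a trial as soon as it falls behind is familiar from bandits with infinitely many arms \citep{BCZHS97}. Section~\ref{sec:bandit} uses the mixability gap \citep{REGK14}, and \citet{DM19} also combine time scales under switching costs. Section~\ref{sec:unknown} uses the information argument of \citet{RVR16}, carried to adversarial losses as in \citet{BDKP15}.

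\section{Preliminaries}

A POMDP has finite sets $S$, $O$ and $A$ of states, observations and actions. It has a start state $s_1$, transition probabilities $P(s'\mid s,a)$ and observation probabilities $Z(o\mid s)$. These are known to the learner, except in Section~\ref{sec:unknown}. Let $Y=O\times A$. The adversary fixes $\ell_1,\dots,\ell_T:Y\to[0,1]$ in advance.

In round $t$ the learner sees $o_t\sim Z(\cdot\mid s_t)$, chooses $a_t$, and suffers $\ell_t(y_t)$, where $y_t=(o_t,a_t)$. The state then moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. With \emph{full information} the function $\ell_t$ is revealed after the round. With \emph{bandit feedback} only $\ell_t(y_t)$ is revealed. The usual online MDP is the case $o_t=s_t$. Losses that depend directly on the hidden state can force linear regret (Remark~\ref{rem:hidden}).

A \emph{policy} maps each history $(y_1,\dots,y_{t-1},o_t)$ to a distribution over actions. Let $\nu_t^\pi$ be the law of $y_t$ when $\pi$ is followed from round $1$. Fix a class $\Pi$ of $N\ge2$ policies, and put
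\[
\hat\ell_t(\pi)=\ip{\nu^\pi_t}{\ell_t},\qquad L^\pi=\sum_{t=1}^T\hat\ell_t(\pi),\qquad L^*=\min_{\pi\in\Pi}L^\pi,\qquad m=\log_2(4N).
\]
The regret of an algorithm is $\E\sum_t\ell_t(y_t)-L^*$. We write $\TV$ for total variation distance and $x_+=\max(x,0)$.

\subsection{Preliminaries on homing}

Let $S_t$ be the set of states that have positive probability in round $t$ under some sequence of actions.

\begin{definition}
A POMDP has \emph{homing time} $D=(H+2)/p$, where $H\ge1$ is an integer and $0<p\le1$, if the following holds. For every $t$ and every $s'\in S_{t+H}$, some $H$-step strategy that uses only observations ends in $s'$ with probability at least $p$ from every $s\in S_t$.
\end{definition}

A POMDP is \emph{communicating} if every state can be reached from every other with positive probability under some sequence of actions.

\begin{lemma}
Every communicating POMDP has a finite homing time that does not depend on $T$.
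\end{lemma}
\begin{proof}
Under uniformly random actions the states form an irreducible Markov chain. Each $S_t$ lies in one of its cyclic classes. Choose a multiple $H$ of the period such that all $H$-step transition probabilities within each class are positive, and let $p$ be the smallest of them.
\end{proof}

\begin{remark}
Consider a fully observed MDP with diameter $D_0$ and a waiting state. The agent reaches that state within $2D_0$ steps with probability at least $1/2$. From there it can be in any target state after a fixed number of steps, at most $2D_0$, with probability at least $1/(4D_0)$ \citep[Theorem 5.2]{CT21}. So $D=O(D_0^2)$. When the state is hidden, steering can be harder, and $D$ can be much larger than the diameter.
\end{remark}

To \emph{restart into $\pi$} at round $u$, the learner privately simulates $\pi$ from round $1$. This gives a fictitious history of $u+H-1$ rounds and a fictitious state $s'$ for round $u+H$. The learner spends $H$ rounds homing to $s'$. It then acts as $\pi$ would after the fictitious history. If $u+H>T$, it just plays arbitrary actions.

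\begin{lemma}\label{lem:restart}
Let $g\ge0$ be a function of $(y_{u+H},\dots,y_T)$. From every state in $S_u$, the expectation of $g$ under a restart into $\pi$ is at least $p$ times its expectation when $\pi$ is followed from round $1$.
\end{lemma}
\begin{proof}
Given the simulation, homing succeeds with probability at least $p$. When it does, the real continuation has the same law as the continuation of the simulation. When it does not, we use $g\ge0$.
\end{proof}

\section{Full Information}

\begin{theorem}\label{thm:full}
Consider a POMDP with homing time $D$, and let $L\ge0$. There is a full-information algorithm such that, on every loss sequence with $L^*\le L$,
\[
\mathrm{Regret}\le 17\sqrt{DLm}+145Dm .
\]
In particular, taking $L=T$ gives regret $O(\sqrt{DT\log N})$ on every loss sequence.
\end{theorem}

A \emph{controller} with $k$ memory states draws its action and its next memory state from a distribution that depends on its current memory state and observation.

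\begin{corollary}
Regret $O\big(k\sqrt{D|O||A|\,T\log(2k|A|T)}\big)$ is achievable against all controllers with $k$ memory states.
\end{corollary}
\begin{proof}
Round each distribution of a controller to multiples of $1/(k|A|T^2)$. This changes the law of the trajectory by at most $1/T$, and the expected loss by at most $1$. Apply Theorem~\ref{thm:full} to the rounded controllers, of which there are at most $(k|A|T^2+1)^{k^2|O||A|}$.
\end{proof}

\subsection{Algorithm Sketch}

By the minimax theorem, we may assume that the losses are drawn from a known distribution. We give each round an \emph{allowance} of $0$ or $1$, in such a way that the learner's expected loss is at most its expected total allowance. A round gets allowance $0$ if the learner can begin a trial there that pays for itself out of later allowances.

We then show that no policy spends much less than the allowance. Suppose a trajectory of $\pi$ saves a total of $G$. It saves at most $1$ per round, so there are about $G$ rounds from which its savings never return to zero. Consider a trial that restarts into $\pi$ at such a round and halts as soon as its savings run out. It risks only $H+2$, whatever hidden state it lands in. With probability $p$ it follows $\pi$ and saves about $G$. Rounds with allowance $1$ admit no profitable trial, and summing over them gives $p\,\E G^2\lesssim(H+2)T$. The learner never has to find out whether a restart succeeded.

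\subsection{The allowance algorithm}

Let $\mu$ be a finitely supported distribution over loss sequences, and let $\F_t$ be the $\sigma$-field generated by $\ell_1,\dots,\ell_{t-1}$. A \emph{trial} at round $u$ is a strategy that starts in round $u$ and halts at the beginning of some round $\tau\in\{u+1,\dots,T+1\}$. Its actions and its decision to halt may depend on the loss functions revealed so far, on its own observations and on private coins.

We define the allowances $c_T,c_{T-1},\dots,c_1$ in this order. Each $c_u$ is a function of $\ell_1,\dots,\ell_{u-1}$. Set $c_u=0$ if some trial at round $u$ satisfies
\begin{equation}\label{eq:trial}
\E_s\Big[\sum_{t=u}^{\tau-1}\ell_t(y_t)-\sum_{t=u+1}^{\tau-1}c_t\ \Big|\ \F_u\Big]\le0\qquad\text{for every }s\in S_u,
\end{equation}
where $\E_s$ means that the hidden state in round $u$ is $s$. Otherwise set $c_u=1$.

\begin{algorithm}[h]
\DontPrintSemicolon
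$u=1$\;
\While{$u\le T$}{
\eIf{$c_u=1$}{Play any action and set $u=u+1$\;}{Run a trial that satisfies \eqref{eq:trial} and set $u=\tau$\;}}
\caption{The allowance algorithm for a loss distribution $\mu$}
\label{alg:allow}
\end{algorithm}

\begin{lemma}\label{lem:pay}
When the losses are drawn from $\mu$, the expected loss of Algorithm~\ref{alg:allow} is at most $\E\sum_tc_t$.
\end{lemma}
\begin{proof}
The trajectory up to the state $s_u$ depends on the losses only through $\F_u$. Conditioning on it therefore does not change the law of the remaining losses given $\F_u$. By \eqref{eq:trial}, the sum of $\ell_t(y_t)-c_t$ over each trial has nonpositive conditional expectation. In every other round, $\ell_t(y_t)\le1=c_t$.
\end{proof}

The next lemma is the main step. We first use it to prove the theorem.

\begin{lemma}\label{lem:main}
For every policy $\pi$ and all stopping times $\rho\le\sigma\le T+1$ of $(\F_t)$,
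\[
\E\Big[\Big(\sum_{t=\rho}^{\sigma-1}\big(c_t-\hat\ell_t(\pi)\big)\Big)_+^2\ \Big|\ \F_\rho\Big]\le 2D\cdot\E\Big[\sum_{t=\rho}^{\sigma-1}c_t\ \Big|\ \F_\rho\Big].
\]
\end{lemma}

\subsection{Putting it together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The learner rounds all losses down to multiples of $1/T$. This costs at most $1$ and preserves $L^*\le L$. There are now finitely many loss sequences and finitely many deterministic learners. By the minimax theorem and Lemma~\ref{lem:pay}, it suffices to bound
\[
R=\E[C-L^*],\qquad\text{where } C=\sum_{t=1}^Tc_t,
\]
for each $\mu$ supported on sequences with $L^*\le L$. We may assume $R\ge0$.

Let $n=\lceil\max(2L/m,\,144D)\rceil$ and $b=\sqrt{6Dn}$. Fix $\pi\in\Pi$ and cut time into consecutive epochs. An epoch ends as soon as its sum of $c_t-\hat\ell_t(\pi)$ is at least $b$, or its sum of $c_t$ equals $n$, or time runs out. Call the epoch \emph{steep} in the first case. Let $K^+_\pi$ be the number of steep epochs and $K^-_\pi$ the number of other epochs. Then $K_\pi^-\le C/n+1$.

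The epoch boundaries are stopping times. By Lemma~\ref{lem:main} and Markov's inequality, each epoch is steep with conditional probability at most $2Dn/b^2=1/3$. Since $\frac13\cdot2+\frac23\cdot\frac12=1$, we get $\E\,2^{K^+_\pi-K^-_\pi}\le1$. Summing over $\pi$ and applying Jensen's inequality gives
\[
\E\max_{\pi\in\Pi}\,(K_\pi^+-K_\pi^-)\le\log_2N .
\]
Each epoch contributes at most $b+1\le3\sqrt{Dn}$ to $C-L^\pi$. Hence
\[
C-L^\pi\le3\sqrt{Dn}\,\big(K^+_\pi-K^-_\pi+2C/n+2\big).
\]
Maximize over $\pi$, take expectations, and use $\E C\le R+L$:
\[
R\le3\sqrt{Dn}\,\big(m+2L/n\big)+6\sqrt{D/n}\;R\le6m\sqrt{Dn}+R/2 .
\]
So $R\le12m\sqrt{Dn}$. Since $n\le2L/m+145D$, we have $R+1\le17\sqrt{DLm}+145Dm$. For the last claim of the theorem, note that the regret is also at most $T$, and that $\min(T,Dm)\le\sqrt{DTm}$.
\end{proof}

The proof of Lemma~\ref{lem:main} uses a deterministic fact. For $b\in(0,\infty]$ and $x\geq0$, let $\psi_b(x)=\int_0^x\min(v,b)\,dv$. Here we need only $\psi_\infty(x)=x^2/2$. Finite $b$ is used in Section~\ref{sec:unknown}.

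\begin{lemma}\label{lem:records}
Let $d_\rho,\dots,d_{\sigma-1}\le1$ be real numbers, and let $G_u=\sum_{t=u}^{\sigma-1}d_t$. Call $u\in[\rho,\sigma)$ a \emph{record} if $\sum_{t=u}^{r-1}d_t>0$ for every $r\in(u,\sigma]$. Then
\[
\psi_b\big((G_\rho)_+\big)\le\sum_{u\text{ a record}}\min(G_u,b).
\]
\end{lemma}
\begin{proof}
Let $\bar G_u=\max_{u\le r\le\sigma}G_r$, so that $\bar G_\sigma=0$ and $\bar G_\rho\ge(G_\rho)_+$. If $u$ is not a record, then $\bar G_u=\bar G_{u+1}$. If it is, then $\bar G_u=G_u\le\bar G_{u+1}+1$, and so $\psi_b(\bar G_u)-\psi_b(\bar G_{u+1})\le\min(G_u,b)$. Sum over $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $y^*_1,\dots,y^*_T$ be a trajectory of $\pi$, independent of the losses. Put $d_t=c_t-\ell_t(y^*_t)$, and define $G_u$ and records as in Lemma~\ref{lem:records}. We claim that on the event $\{\rho\le u<\sigma\}$, which belongs to $\F_u$,
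\begin{equation}\label{eq:record}
\E\big[G_u\one\{u\text{ is a record}\}\mid\F_u\big]\le Dc_u .
\end{equation}
If $c_u=0$, then $d_u\le0$ and $u$ is not a record. So fix $\ell_1,\dots,\ell_{u-1}$ with $c_u=1$.

Consider the trial that restarts into $\pi$ at round $u$ and keeps track of the balance
\[
B_r=\sum_{t=u}^{r-1}c_t-\sum_{t=u+H}^{r-1}\ell_t(y_t).
\]
It halts at the first $r>u$ with $B_r\le0$ or $r=\sigma$. Define
\[
g=B_\sigma\cdot\one\{B_r>0\text{ for all }r\in(u,\sigma]\},
\]
evaluated on the run that would occur if the trial never halted. This is a nonnegative function of the losses and of $(y_{u+H},\dots,y_T)$.

The balance starts at $B_{u+1}=1$ and falls by at most $1$ per round. So $B_\tau=g$ if the balance stays positive, and $B_\tau>-1$ otherwise. The homing rounds cost at most $H$, and therefore
\[
\sum_{t=u}^{\tau-1}\ell_t(y_t)-\sum_{t=u+1}^{\tau-1}c_t\ \le\ H+1-B_\tau\ \le\ H+2-g .
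\]
Since $c_u=1$, this trial violates \eqref{eq:trial}. Hence
\begin{equation}\label{eq:fail}
\E_s[g\mid\F_u]<H+2\qquad\text{for some }s\in S_u .
\end{equation}

Let $g^*$ be $g$ evaluated on $y^*$. A restart does not look at the losses, so Lemma~\ref{lem:restart} applies to each loss sequence separately. Together with \eqref{eq:fail}, it gives $\E[g^*\mid\F_u]\le(H+2)/p=D$. Along $y^*$ we have $B_r\ge\sum_{t=u}^{r-1}d_t$, because the omitted losses are nonnegative. Thus $g^*\ge G_u\one\{u\text{ is a record}\}$, which proves \eqref{eq:record}.

Summing \eqref{eq:record} over $u$ and using Lemma~\ref{lem:records} with $b=\infty$, we obtain
\[
\E\big[(G_\rho)_+^2\mid\F_\rho\big]\le2D\cdot\E\Big[\sum_{t=\rho}^{\sigma-1}c_t\ \Big|\ \F_\rho\Big].
\]
Given all the losses, the mean of $G_\rho$ is $\sum_{t=\rho}^{\sigma-1}(c_t-\hat\ell_t(\pi))$. Jensen's inequality finishes the proof.
\end{proof}

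\subsection{Regret Lower Bound}

The usual block construction for switching costs shows that Theorem~\ref{thm:full} is tight even when the state is visible.

\begin{theorem}\label{thm:lower}
There is a constant $C_0$ such that the following holds for all $D\ge3$, $N=2^j\ge2$ and $T\ge C_0Dj$. There are a fully observed MDP with homing time $D$ and a class of $N$ policies for which every full-information algorithm has regret $\Omega(\sqrt{DT\log N})$ on some loss sequence.
\end{theorem}
\begin{proof}
Let $S=A=\{0,1\}$, $p=3/D$ and $k=\lfloor1/p\rfloor$. Action $a$ moves the state to $a$ with probability $p$, and otherwise leaves it unchanged. We may take $H=1$. Divide time into $j$ periods, each made of $r=\lfloor T/(jk)\rfloor$ blocks of length $k$. Leftover rounds have no loss. Each block gets an independent fair bit $z$, and its loss function is $\frac12(\one\{s\ne z\}+\one\{a\ne s\})$.

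The learner's first state in a block differs from $z$ with probability $1/2$. Each change of state saves at most $k/2$ within the block. Each attempt to change costs $1/2$ and succeeds with probability $p\le1/k$. So the learner's expected loss is at least $k/4$ per block.

Let $\Pi$ contain the policies that play one fixed action in each period. The one that plays the majority bit of each period has expected loss at most $kr/4-\Omega(k\sqrt r)+1/p$ per period. For large $C_0$, the expected regret is $\Omega(jk\sqrt r)=\Omega(\sqrt{DTj})$.
\end{proof}

\section{Bandit Feedback}\label{sec:bandit}

\begin{theorem}\label{thm:bandit}
In a POMDP with homing time $D$, Algorithm~\ref{alg:bandit} uses only bandit feedback and, for $T\geq2$, has
\[
\mathrm{Regret}\le O\Big(\big(D^2|O||A|\log N\big)^{1/3}\,T^{2/3}\log T\Big).
\]
\end{theorem}

\citet{DDKP14} proved that the two-armed bandit with unit switching costs has minimax regret $\tilde\Omega(T^{2/3})$. After halving the losses, this is an MDP with $H=p=1$ whose state is the previous action. So the exponent $2/3$ is optimal.

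\subsection{Catching a policy}

We first show that a policy can be imitated without seeing any losses.

\begin{lemma}\label{lem:catch}
Fix a policy $\pi$, an interval $I$ of $n$ rounds starting at round $u$, and a distribution of the hidden state on $S_u$. There is a strategy that uses only observations, under which the laws $q_t$ of $y_t$ satisfy
\[
\sum_{t\in I}\TV(q_t,\nu_t^\pi)\le\sqrt{2Dn}.
\]
For every $n$, there is a two-state example with $D=6$ in which every strategy has sum at least $\sqrt n/24$.
\end{lemma}
\begin{proof}
Fix functions $f_t:Y\to[0,1]$ for $t\in I$. Define allowances on $I$ for the point mass at this sequence, and run Algorithm~\ref{alg:allow} on $I$. Lemmas~\ref{lem:pay} and~\ref{lem:main} give $\sum_{t\in I}\ip{q_t-\nu^\pi_t}{f_t}\le\sqrt{2Dn}$. The left side is bilinear in $f$ and in the mixture over the finitely many deterministic strategies. By the minimax theorem, one mixture satisfies this inequality for all $f$. Maximizing over $f$ proves the upper bound.

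For the lower bound, let $S=O=\{0,1\}$ and $s_1=0$. The action \emph{stay} keeps the state, and the action \emph{shuffle} redraws it uniformly. The observation is $1$ with probability $1/2-\epsilon$ in state $0$, and with probability $1/2$ in state $1$. Take $\epsilon=1/(6\sqrt n)$. Let $\pi$ always stay, and let $I$ begin just after a shuffle.

If $\epsilon$ were $0$, the state would be uniform throughout $I$ under any strategy. The true joint law of states and observations on $I$ is within KL divergence $4n\epsilon^2=1/9$ of that law. By Pinsker's inequality, $\Pr[s_t=1]\ge1/4$ for every $t\in I$. So $\TV(q_t,\nu^\pi_t)\ge\epsilon/4$.
\end{proof}

\begin{remark}\label{rem:hidden}
The same example with $\epsilon=0$ shows why losses cannot be allowed to depend on the hidden state, even if the loss functions are revealed. In the first $T/5$ rounds, let staying cost $1$ and shuffling cost $0$. Afterwards, either all losses are $0$, or state $1$ costs $1$ and state $0$ costs $0$. Suppose the learner shuffles during the first phase with probability $\theta$. Against the two constant policies, its regret is at least $(1-\theta)T/5$ in the first case and $\theta T/5$ in the second.
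\end{remark}

\subsection{Algorithm}

To estimate losses, the learner must interrupt its imitation. Evenly spaced interruptions are expensive, because a gap of length $n$ costs $\sqrt n$. We place them on a random Cantor set of dimension $1/2$, for which the gaps in an interval of length $n$ cost only $O(\sqrt n\log n)$ in total. Such clustered samples give estimates of high variance. We pay for this variance by also updating the weights inside each cluster, at a rate suited to its length.

\paragraph{Probes.}
Let $\kappa=|O||A|/p$ and $\alpha_t(o,a)=\max_{s\in S_t}Z(o\mid s)/\kappa$. Then $\nu_t^\pi\le\kappa\alpha_t$ for every $\pi$. A \emph{probe of round $t$} occupies rounds $t-H,\dots,t$. The learner picks an observation uniformly, homes to a state of $S_t$ that is most likely to emit it, and plays a uniform action in round $t$.

Given the history before the probe, the learner can compute the law $q$ of $y_t$, and $q\ge\alpha_t$. It keeps $y_t$ with probability $\alpha_t(y_t)/q(y_t)$. This rejection step is modeled on that of \citet{CT21}. Whatever happened before, the probe now keeps each $y$ with probability exactly $\alpha_t(y)$. Define
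\[
\chi_t(\pi)=\nu^\pi_t(y_t)\,\ell_t(y_t)/\alpha_t(y_t)
\]
if $y_t$ is kept, and $\chi_t=0$ otherwise. Then $\chi_t\in[0,\kappa]^\Pi$ and $\E\chi_t=\hat\ell_t$.

\paragraph{The schedule.}
Cut time into \emph{cells} $0,1,2,\dots$ of $n_0=H+1$ rounds. A block of level $0$ is a cell. A block of level $j\geq1$ consists of two \emph{halves}, each made of two blocks of level $j-1$. It has length $n_j=4^jn_0$. Starting with cell $1$, we tile time by blocks of a level $J\ge1$, chosen below. Fewer than $n_J$ rounds are left over.

The learner draws the following independently and in advance. In each half of each block, one of the two sub-blocks is \emph{selected} uniformly. Each cell $k$ gets a uniform round $t_k$ and a fair coin $\xi_k$. We use the learning rates
\[
\eta_j=\frac{e^{-j/J}}{4\kappa Jn_j}.
\]

\begin{algorithm}[h]
\DontPrintSemicolon
\SetKwFunction{Play}{Play}
\SetKwFunction{Main}{Main}
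\SetKwProg{Fn}{Function}{:}{}
\Fn{\Play{$I$, $w$}}{
\If{$I$ is a cell $k$}{
\lIf{$(\xi_{k-1},\xi_k)=(0,1)$}{probe round $t_k$ and \Return $4n_0\chi_{t_k}$}
\lElse{\Return $0$}}
Let $j$ be the level of $I$, and work with a local copy of $w$\;
\For{half $i=1,2$ of $I$}{
On the selected sub-block $B$, let $\hat U=$ \Play{$B$, $w$}\;
On the other sub-block, draw $\pi\sim w$ and catch it\;
At the end of the half, set $V_i=2\hat U$ and $w(\pi)\propto w(\pi)e^{-\eta_jV_i(\pi)}$\;}
\Return $V_1+V_2$\;}
\Fn{\Main{}}{
Let $w$ be uniform on $\Pi$\;
\For{each block $I$ of level $J$}{
Let $\hat U=$ \Play{$I$, $w$} and set $w(\pi)\propto w(\pi)e^{-\eta_J\hat U(\pi)}$\;}}
\caption{Cantor set exploration for communicating POMDPs}
\label{alg:bandit}
\end{algorithm}

To catch $\pi$ on a block, the learner applies Lemma~\ref{lem:catch} with its current posterior over the hidden state. It leaves the last $H$ rounds of the block free, in case a probe in the next cell needs them for homing. The coins ensure that adjacent cells are never both probed, so probes do not overlap. In all unassigned rounds the learner acts arbitrarily.

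\subsection{Analysis}

For an interval $I$, let $U_I=\sum_{t\in I}\hat\ell_t\in\mathbb R^\Pi$. We charge $n_0$ to each cell on which \texttt{Play} is called. We charge $\ip{w}{U_B}+3\sqrt{D|B|}$ to each block $B$ on which a policy drawn from $w$ is caught. Since $\sqrt{2D|B|}+H\le3\sqrt{D|B|}$, Lemma~\ref{lem:catch} shows that the expected loss is at most the expected total charge plus $n_0+n_J$.

Let $\Gamma_I$ be the total charge within a call \texttt{Play}$(I,w)$, and let $\hat U_I$ be the vector it returns. Both depend only on $w$, the schedule and the outcomes of the probes. Given the schedule, these outcomes are independent and have fixed laws. So the hidden state plays no further role.

In a block of level $j$, each cell is reached with probability $2^{-j}$, and its estimate is multiplied by $2^j$. Hence $\hat U_I\in[0,4\kappa n_j]^\Pi$ and $\E\hat U_I=U_I$. Conditioning on the randomness outside $I$ affects only the first cell of $I$, through the preceding coin. Writing $\E_I$ for this conditional expectation, we have
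\begin{equation}\label{eq:bias}
\E_I\hat U_I=U_I\pm U_{\text{first cell of }I}.
\end{equation}
The same holds for a half and its estimate $V_i$. Define the mixability gap
\[
\phi_w(\eta,V)=\ip{w}{V}+\frac1\eta\ln\sum_\pi w(\pi)e^{-\eta V(\pi)}.
\]

\begin{lemma}\label{lem:block}
For every block $I$ of level $j\le J$ and every $w$,
\[
\E_I\big[\Gamma_I-\ip{w}{U_I}+\phi_w(\eta_j,\hat U_I)\big]\le(4j+2)\sqrt{Dn_j}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
By Lemma~\ref{lem:block} and \eqref{eq:bias}, each block $I$ of level $J$ satisfies
\[
\E\Gamma_I\le\E\Big[-\frac1{\eta_J}\ln\sum_\pi w(\pi)e^{-\eta_J\hat U_I(\pi)}\Big]+(4J+3)\sqrt{Dn_J}.
\]
The logarithmic terms telescope. Their sum is at most $\sum_I\hat U_I(\pi)+(\ln N)/\eta_J$ for every $\pi$. Hence
\[
\mathrm{Regret}\le4e\kappa Jn_J\ln N+(4J+3)\,T\sqrt{D/n_J}+n_0+n_J .
\]
We may assume $T\ge D\kappa m$, since otherwise the claimed bound is at least of order $T$. Then $n^*=(T\sqrt D/(\kappa m))^{2/3}$ lies between $n_0$ and $T$. Take the smallest $J\ge1$ with $n_J\ge n^*$. The regret is $O((D\kappa m)^{1/3}T^{2/3}\log T)$, and $\kappa\le D|O||A|$.
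\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We use induction on $j$. For a cell, $\Gamma_I=n_0$ and $\phi_w(\eta_0,\hat U_I)\le\ip{w}{\hat U_I}$. By \eqref{eq:bias}, the left side is at most $2n_0\le2\sqrt{Dn_0}$.

Now let $j\ge1$. We first show that for every $V\in[0,4\kappa n_{j-1}]^\Pi$,
\begin{equation}\label{eq:scale}
\phi_w(\eta_j,2V)\le\phi_w(\eta_{j-1},V).
\end{equation}
Put $\eta=\eta_{j-1}$ and $\Lambda(x)=x\,\phi_w(x,V)$. Then $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda''(x)$ is the variance of $V$ under the distribution proportional to $we^{-xV}$. For $x\in[0,\eta]$, any two of these distributions are within a factor $e^{1/J}$ of each other, and so are their variances. Taylor's formula with integral remainder gives $\Lambda(\theta\eta)\le\theta^2e^{1/J}\Lambda(\eta)$ for $\theta\in[0,1]$. Take $\theta=2\eta_j/\eta$ and use $\eta_j=e^{-1/J}\eta/4$. We obtain $\Lambda(2\eta_j)/\eta_j\le\Lambda(\eta)/\eta$, which is \eqref{eq:scale}.

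Let $w_1=w$ and $w_2$ be the weights used on the two halves. Let $\Gamma_i$ and $U_i$ be the charge and the loss vector of half $i$, and put
\[
X_i=\Gamma_i-\ip{w_i}{U_i}+\phi_{w_i}(\eta_j,V_i).
\]
Apply \eqref{eq:scale} and the induction hypothesis to the selected sub-block, and add the charge of the other one. This gives $\E_IX_i\le(4j+1)\sqrt{Dn_{j-1}}$.

Since $w_2\propto w_1e^{-\eta_jV_1}$, we have the identity
\[
\phi_{w_1}(\eta_j,V_1+V_2)=\phi_{w_1}(\eta_j,V_1)+\phi_{w_2}(\eta_j,V_2)+\ip{w_1-w_2}{V_2}.
\]
The quantity in the lemma is therefore $X_1+X_2+\ip{w_1-w_2}{V_2-U_2}$. Both weight vectors are determined by the randomness outside the second half. By \eqref{eq:bias}, the last term has expectation at most $n_0\le\sqrt{Dn_j}$. Since $2\sqrt{n_{j-1}}=\sqrt{n_j}$, the total is at most $(4j+2)\sqrt{Dn_j}$.
\end{proof}

\section{Unknown Dynamics}\label{sec:unknown}

Now suppose that the learner does not know $s_1$, $P$ or $Z$. It knows $S$, $O$ and $A$. It also knows that $H$ uniformly random actions lead from every state to every state with probability at least $p$. Every aperiodic communicating POMDP satisfies this for some $H$ and $p$. A policy is \emph{memoryless} if its action distribution is a fixed function of the current observation.

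\begin{theorem}\label{thm:unknown}
Let $\Pi$ consist of $N$ memoryless policies, and let $T\ge2$. There is an algorithm with bandit feedback whose regret, in every such POMDP and on every loss sequence, is at most
\[
\mathrm{poly}(|S|,|O|,|A|,H,1/p,N)\cdot T^{3/4}\log T .
\]
\end{theorem}

\subsection{Algorithm}

Choose a finite set $\mathcal M$ of admissible models such that every admissible model agrees with some member in its start state, and is within $T^{-2}$ of it in total variation in each row of $P$ and $Z$. We can take $\ln|\mathcal M|\le\mathrm{poly}(|S|,|O|,|A|)\log T$. Replacing the true model by that member changes every expected total loss by at most $2$. So we assume that the true model $M^*$ lies in $\mathcal M$.

Let $n=\lceil\sqrt T\rceil$ and $\delta=1/\sqrt n$. Let $\lambda^M$ be the stationary distribution of $M$ under uniform actions. All its entries are at least $p$. Let $Q^{M,\pi}$ be the law of $n$ rounds of $\pi$ started from $\lambda^M$, and write $h^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$.

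In the first phase, the learner repeats the following $k=\lceil2\ln(|\mathcal M|T)/\delta\rceil$ times for each $\pi$. It plays $H\lceil2\ln T/p\rceil$ uniform actions and then records $n$ rounds of $\pi$. The length of this phase is within the bound of the theorem, so we may assume that it is less than $T$. Let $\hat M\in\mathcal M$ maximize the likelihood of the recorded runs under the laws $Q^{M,\pi}$, and set
\[
\mathcal V=\{M\in\mathcal M:\ h^2(Q^{M,\pi},Q^{\hat M,\pi})\le\delta\text{ for all }\pi\in\Pi\}.
\]

In the second phase, the learner replaces each observed loss by a bit with that mean. This is equivalent to facing a random binary loss sequence. It then plays a minimax strategy of the following finite game. The adversary chooses binary losses and a triple $\theta=(M,s,\pi)\in\mathcal V\times S\times\Pi$. The remaining rounds are played in $M$ from the hidden state $s$. The payoff is the learner's expected loss minus $\sum_t\ip{\nu_t^\theta}{\ell_t}$ over these rounds, where $\nu_t^\theta$ is $\nu^\pi_t$ computed in $M$.

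\subsection{Analysis}

\begin{lemma}\label{lem:robust}
Fix an interval of at most $n$ rounds, a distribution over $\theta$, and a joint distribution of a model in $\mathcal V$ and the hidden state at the start of the interval. Let $\bar\nu_t=\E\nu_t^\theta$. There is a strategy that uses only observations, under which the laws $q_t$ of $y_t$, averaged over the model and the state, satisfy
\[
\sum_t\TV(q_t,\bar\nu_t)\le\Delta,\qquad\text{where }\Delta=6(H+2)\sqrt n/p^2 .
\]
\end{lemma}
\begin{proof}
Let $b=\sqrt n$, let $0\le g\le b$ be a function of $n$ consecutive rounds, and let $M,M'\in\mathcal V$. Since $h^2(Q^{M,\pi},Q^{M',\pi})\le4\delta$, we have $Q^{M,\pi}(g)\le2Q^{M',\pi}(g)+8$.

A restart now consists of $H$ uniform actions followed by $\pi$. After these actions, the law of the state in $M'$ is at least $p\lambda^{M'}$. The law of the state under $\pi$ in $M$ is always at most $\lambda^M/p$. Since $\pi$ is memoryless, we get the following substitute for Lemma~\ref{lem:restart}:
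\begin{equation}\label{eq:robust}
\E^{M,\pi}[g]\le\frac2{p^2}\,\E^{M',\,\mathrm{restart}}_s[g]+\frac8p\qquad\text{for every }s\in S.
\end{equation}

Fix losses $f_t$ on the interval. Define allowances as before, but require \eqref{eq:trial} for every model in $\mathcal V$ and every state. By the proof of Lemma~\ref{lem:pay}, Algorithm~\ref{alg:allow} has expected loss at most $\sum_tc_t$ in every such model and from every state.

Now follow the proof of Lemma~\ref{lem:main}, with $[\rho,\sigma)$ the whole interval and $y^*$ a trajectory of $\pi$ in any $M\in\mathcal V$. If $c_u=1$, then \eqref{eq:fail} holds in some $M'\in\mathcal V$. Applying \eqref{eq:robust} to $\min(g,b)$ gives
\[
\E\big[\min(G_u,b)\one\{u\text{ is a record}\}\big]\le5(H+2)/p^2 .
\]
Lemma~\ref{lem:records} and the inequality $\psi_b(x)\ge bx-b^2/2$ then give $\E G_\rho\le\Delta$. That is, $\sum_tc_t\le\sum_t\ip{\nu^\theta_t}{f_t}+\Delta$ for every $\theta$. So for each $f$, some strategy has $\sum_t\ip{q_t-\bar\nu_t}{f_t}\le\Delta$. We conclude by the minimax theorem, as in Lemma~\ref{lem:catch}.
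\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
The uniform actions before each recorded run bring the state within $T^{-2}$ of $\lambda^{M^*}$. So the runs are within total variation $1/T$ of independent samples. For independent samples, suppose $h^2(Q^{M,\pi},Q^{M^*,\pi})>\delta$ for some $\pi$. By Markov's inequality for the square root of the likelihood ratio, $M$ is at least as likely as $M^*$ with probability at most $(1-\delta/2)^k$. A union bound shows that $M^*\in\mathcal V$ with probability at least $1-2/T$.

It remains to bound the value of the game. By the minimax theorem, we may fix a prior over $\theta$ and the losses. Cut the second phase into at most $n$ blocks of at most $n$ rounds. On each block, play the strategy of Lemma~\ref{lem:robust} for the current posterior.

Condition on the history before a block, and let $\mathcal I$ be the mutual information between $\theta$ and the data of that block. Given $\theta$, the posterior factors into a term for the losses and a term for the hidden states. The block strategy ignores the losses. So for each round $t$ of the block, $y_t$ and $\ell_t$ are independent given $\theta$. Let $q_t^\theta$ be the law of $y_t$ given $\theta$, and put
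\[
e^\theta(y)=\E[\ell_t(y)\mid\theta],\qquad \tilde e(y)=\E[\ell_t(y)\mid y_t=y],
\]
with $\tilde e(y)=0$ if $q_t(y)=0$.

Write $q\otimes e$ for the law of $y\sim q$ followed by a bit of mean $e(y)$. The pair $(y_t,\ell_t(y_t))$ has law $q_t\otimes\tilde e$, and its law given $\theta$ is $q^\theta_t\otimes e^\theta$. We have
\[
h(q_t\otimes e^\theta,q^\theta_t\otimes e^\theta)=h(q_t,q_t^\theta)\le h(q_t\otimes\tilde e,q^\theta_t\otimes e^\theta).
\]
Using the triangle inequality and $\TV^2\le h^2\le\mathrm{KL}$, we obtain
\begin{equation}\label{eq:info}
\E\sum_yq_t(y)\big(\tilde e(y)-e^\theta(y)\big)^2\le\E\, h^2(q_t\otimes\tilde e,q_t\otimes e^\theta)\le4\,\E\, h^2(q_t\otimes\tilde e,q_t^\theta\otimes e^\theta)\le4\mathcal I .
\end{equation}

Let $\epsilon_t=\TV(q_t,\bar\nu_t)$, and let $\gamma(y)=\min(1,q_t(y)/\bar\nu_t(y))$ on the support of $\bar\nu_t$. The expected regret in round $t$ is
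\begin{align*}
\ip{q_t}{\tilde e}-\E\ip{\nu^\theta_t}{e^\theta}
&\le2\epsilon_t+\E\sum_y\gamma(y)\nu^\theta_t(y)\,\big|\tilde e(y)-e^\theta(y)\big|\\
&\le2\epsilon_t+\Big(\E\sum_y\frac{\nu_t^\theta(y)^2}{\bar\nu_t(y)}\Big)^{1/2}\sqrt{4\mathcal I}
\ \le\ 2\epsilon_t+2\sqrt{|Y|\,\mathcal I}.
\end{align*}
The second line uses Cauchy--Schwarz, $\gamma^2\bar\nu_t\le q_t$ and \eqref{eq:info}. By the chain rule, the expected values of $\mathcal I$ sum to at most $\ln(|\mathcal M||S|N)$ over all blocks. So the value of the game is at most
\[
2n\Delta+2n\sqrt{n|Y|\ln(|\mathcal M||S|N)} .
\]
Since $n^{3/2}=O(T^{3/4})$, the theorem follows.
\end{proof}

\section{Conclusion}

We studied communicating POMDPs with adversarial losses. With known dynamics, the optimal regret is $\Theta(\sqrt{DT\log N})$ under full information and $\tilde\Theta(T^{2/3})$ under bandit feedback. These are the rates of the fully observed problem. The learner needs a chance of reaching the right state, but it never needs to verify that it got there.

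Three questions remain. First, what is the optimal rate when the dynamics are unknown? Our exponent $3/4$ is above the lower bounds of $1/2$ and $2/3$. Second, can the full-information rate be attained in time polynomial in $T$ and in the sizes of the model and of an explicit list of controllers? Third, what is the right dependence on $D$, $|O|$ and $|A|$ under bandit feedback?

\end{document}
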